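# Mean-Shift PCA at the BBP Threshold, for Arbitrary Shifts and Arbitrary Bulk Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance of a mean-shift mixture can be hard to learn, but its leading principal components are not. We consider Gaussian data with an unknown covariance and an arbitrary bulk spectrum. All but a small fraction of the samples may be displaced, by shifts of any size, direction and rank. Suppose that some $\pi n$ of the shifts span a space of bounded dimension. We give a polynomial-time algorithm that estimates the leading eigenvalues consistently and returns vectors correlated with the leading eigenvectors, as soon as these eigenvalues exceed the Baik–Ben Arous–Péché (BBP) threshold of $\pi n$ clean samples. Below that threshold no estimator achieves correlation in the worst case. In particular, a finite homoscedastic Gaussian mixture has the threshold of uncontaminated data, whatever its means and weights. The proof uses an outlier filter whose output is almost determined by the shifts, and a way to multiply a vector by the covariance without estimating the covariance.

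## 1 Introduction

When part of a sample is displaced, an outlying sample eigenvalue may come from the covariance, from the displacement, or from both. Li, Li and Yao (2026) ask how to recover the uncontaminated principal components when the dimension is comparable to the sample size. They treat finitely many shifts in independent isotropic directions, and separate the two kinds of spikes when the covariance is the identity plus a matrix of finite rank. Mixtures that also involve covariances and higher moments are left open.

Isotropic directions are asymptotically orthogonal to the true components, so in their setting it suffices to decide which sample eigenvectors to keep. General shifts rotate the eigenvectors, move the eigenvalues, and can create an unbounded number of false spikes.

A general covariance also brings a computational obstacle. Take $\Sigma=I-\frac12ww^\top$, and shift each sample by $\xi w/\sqrt2$, where $\xi$ follows the $q$-point Gauss–Hermite law. This "parallel pancakes" mixture shares $2q-1$ moments with $\mathcal N(0,I)$. A statistical query algorithm needs $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(q)}$ to distinguish them (Diakonikolas, Kane and Stewart, 2017). Estimating $\Sigma$ efficiently is therefore expected to take $d^{\Omega(q)}$ samples.

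We show that the leading components escape this obstacle, and we find the exact sample size at which they become recoverable.

**Problem Formulation.** We observe
$$\widetilde X=\Sigma^{1/2}Z+A\in\mathbb R^{d\times n},\tag{1}$$
where $Z$ has i.i.d. $\mathcal N(0,1)$ entries and $A=[a_1,\dots,a_n]$ is independent of $Z$. The matrix $A$ may depend on $\Sigma$. Since it may be random, (1) includes components $\mathcal N(\mu,\Sigma+\Delta)$ with any $\Delta\succeq0$, and components with added skewed or heavy-tailed noise. Let $\lambda_1\ge\lambda_2\ge\cdots$ and $v_1,v_2,\dots$ be the eigenvalues and eigenvectors of $\Sigma$. We seek the first $r$ pairs. The relevant sample size is
$$n_*=\sum_{i>r}\Big(\frac{\lambda_i}{\lambda_r-\lambda_i}\Big)^2 .$$
For clean data, $n>n_*$ is the BBP condition for a general bulk (Baik et al., 2005; Bai and Yao, 2012).

**Contribution.**

- **A sharp threshold.** If some $\pi n$ shifts have bounded rank and a positive fraction of all shifts coincide, the threshold for recovery is $\pi n=n_*$. It is attained in polynomial time, with consistent eigenvalue estimates (Theorems 3.3 and 3.4).
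- **Consistent eigenvectors.** They can be computed in polynomial time whenever $\operatorname{tr}\Sigma=o(n)$ (Theorem 3.6).
- **Bilinear forms.** For given unit vectors $u,w$ and continuous $\varphi$, the number $w^\top\varphi(\Sigma)u$ can be estimated to any accuracy at every aspect ratio (Theorem 3.7).

None of these results needs a known inlier mean, an inlier majority, or separation between components.

**Paper Organization.** Section 2 describes the algorithms, Section 3 states the results, and Section 4 discusses their limits. The appendices contain the proofs.

### 1.1 Related Work

**Spikes in mixtures.** Li, Li and Yao (2026) add a knockoff mean and discard the eigenvalues that move. Liu et al. (2025) derive limits of the outlying sample eigenpairs in a signal-plus-noise model of growing rank. Liu, Yu, Zhao and Zhou (2026) separate factors from a bounded number of cluster means, which need not be orthogonal to the factors. They require factor strengths and cluster separations that grow polynomially with $d$. These papers allow non-Gaussian data. We assume Gaussian data, and treat bounded eigenvalues and unrestricted shifts.

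**Unknown common covariance.** For $q$ components with bounded means, Bui (2026) proves that the minimax operator-norm rate for $\Sigma$ is $(d/n)^{1/(2q)}$. That estimator is computationally unrestricted. Davis, Díaz and Wang (2021) give evidence of a computational gap for clustering with two components.

**Mean-shift contamination.** In one dimension the variance can be estimated consistently from the empirical characteristic function (Comminges et al., 2021; Kotekal and Gao, 2024). Lemma E.3 is a version of this idea. Diakonikolas et al. (2025) estimate a high-dimensional mean efficiently when the covariance is known. Under fully adversarial outliers, robust PCA retains an error that depends on the outlier fraction (Jambulapati et al., 2020).

**Techniques.** Lemma C.1 adapts the SIFT filter of Diakonikolas et al. (2020). We reuse filtered data through a description-length bound, as in Dwork et al. (2015). We also use deconvolution kernels (Stefanski and Carroll, 1990), polynomial approximation of covariance functionals (Kong and Valiant, 2018), and the noisy power method (Hardt and Price, 2014).

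## 2 Methodology

We first find a subspace of bounded dimension that overlaps each of $v_1,\dots,v_r$. We then measure which eigenvalues of $\Sigma$ are represented in it. Write $Y_T$ for the columns of $Y$ indexed by $T$, and $P_U$ and $P_U^\perp$ for the projections onto $U$ and its orthogonal complement.

**Removing All but a Bounded Number of False Spikes.** A filter could hide a true spike by selecting samples according to their noise. Ours prevents this by always cutting where few scores lie.

To *cut* scores $(h_i)_{i\in T}$ over an interval of length $w$ with parameter $J$, divide the interval into $J$ equal pieces. Choose a piece containing the fewest scores, and keep the indices whose score is at most its midpoint $\tau$. For every vector $\bar h$,
$$\big|\{i:h_i\le\tau\}\,\triangle\,\{i:\bar h_i\le\tau\}\big|\le \frac{|T|}J+\frac{4J^2}{w^2}\|h-\bar h\|^2.\tag{2}$$
Indeed, a differing index either has $h_i$ in the chosen piece or has $|h_i-\bar h_i|\ge w/(2J)$.

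Let $D_s(Y)$ replace each singular value $\sigma$ of $Y$ by $(\sigma-s)_+$.

> **Algorithm 1 (Filter).** *Input:* $Y$ with at most $n$ columns, a step function $s$ on $[0,1]$, and constants $\zeta,\Phi_0$.
>
> 1. Cut the scores $g_i=\sqrt n\|Ye_i\|$ over $[\min g+n^{1/4},\ \min g+2n^{1/4}]$ with $J=\lceil n^{1/8}\rceil$. Call the kept set $T$.
> 2. Put $h_i(T)=\|D_{s(|T|/n)}(Y_T)e_i\|$ and $\Phi=\|h(T)\|^2$. If $\Phi\le\Phi_0$, return $T$.
> 3. Cut $h(T)$ over $\sqrt{\Phi/|T|}\cdot[1-\zeta/2,\ 1-\zeta/4]$ with $J=\lceil\Phi^{1/3}\rceil$. Replace $T$ by the kept set and go to step 2.

Step 3 cuts below the root mean square score, so it always removes a column.

**Multiplying by the Covariance.** Fix a unit vector $u$ and a frequency $\Omega\ge1$, and put $\sigma^2=u^\top\Sigma u$. Define
$$F(b)=\int_{-1}^1(1-|t|)\frac{\sin\Omega tb}{\Omega t}\,dt,\qquad f(b)=\int_{-1}^1(1-|t|)\,e^{\sigma^2\Omega^2t^2/2}\,\frac{\sin\Omega tb}{\Omega t}\,dt .$$
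Then $F'(b)=2(1-\cos\Omega b)/(\Omega b)^2$. Hence $0\le F'\le F'(0)=1$ and $|F|\le4/\Omega$. Convolving $f$ with $\mathcal N(0,\sigma^2)$ gives $F$. By Gaussian integration by parts, the columns $\tilde x_i$ satisfy
$$\mathbb E\,\tilde x_if(u^\top\tilde x_i)=F'(u^\top a_i)\,\Sigma u+F(u^\top a_i)\,a_i,\qquad \mathbb Ef'(u^\top\tilde x_i)=F'(u^\top a_i).\tag{3}$$
Every sample thus contributes a nonnegative multiple of $\Sigma u$, while its shift is damped by a factor $O(1/\Omega)$.

> **Algorithm 2 (Product).** *Input:* $u$, $\Omega$, and data in which a positive fraction of the shifts vanish.
>
> 1. Assign the columns independently and uniformly to three groups $S_0,S_1,S_2$.
> 2. Filter $\widetilde X_{S_1\cup S_2}/\sqrt n$ at a constant level $s$. If the output is $T$, put $T_j=T\cap S_j$.
> 3. Let $U$ be spanned by the left singular vectors of $\widetilde X_{T_1}/\sqrt n$ with singular value above $s+1$.
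> 4. From $S_0$, estimate $\sigma^2$ and $P_U\Sigma u$ by Lemma E.3. Let $\hat f$ be the resulting version of $f$.
> 5. Return $\displaystyle y=\widehat{P_U\Sigma u}+P_U^\perp\,\frac{\sum_{i\in T_2}\tilde x_i\hat f(u^\top\tilde x_i)}{\sum_{i\in T_2}\hat f'(u^\top\tilde x_i)}$.

**The Full Procedure.** The constants below are specified in Appendix C.

> **Algorithm 3.**
>
> 1. Split the data at random into a small pilot block, a small test block, and a main block.
> 2. From the pilot block, find a subspace $\mathcal E$ that absorbs the large part of the bounded-rank shifts.
> 3. Project $\mathcal E$ out of the main block and run Algorithm 1, once for each step function in a fixed finite list.
> 4. Let $W$ be spanned by the outlying left singular vectors of the retained, unprojected columns, over all runs.
> 5. On the test block, iterate Algorithm 2 to estimate $W^\top\varphi(\Sigma)W$ for narrow bump functions $\varphi$. Return the $r$ highest separated locations at which this matrix is large, with its top eigenvectors there.

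**Time Complexity.** We count real arithmetic operations, and treat singular value decompositions and one-dimensional integrals as polynomial-time operations. All running times are polynomial in $n$ and $d$. The exponent does not depend on the number of components, the inlier fraction or the accuracy.

## 3 Theoretical Results

Fix integers $r\ge1$, $k\ge0$ and numbers $0<\delta\le\pi\le1$. Let $n\to\infty$, with $d=d_n>r$ arbitrary. We write *whp* for probability tending to one, uniformly over the inputs satisfying the stated hypotheses. Unspecified constants depend only on the fixed parameters.

**Assumption 3.1 (Shifts).** The matrix $A$ is independent of $Z$, and

1. at least $\delta n$ of its columns are equal to one another;
2. at least $\pi n$ of its columns lie in a subspace of dimension at most $k$.

The first condition identifies $\Sigma$. Without it, Gaussian shifts along one direction could not be told from a covariance spike. It implies the second condition with $(\pi,k)=(\delta,1)$.

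**Assumption 3.2 (Covariance).**

1. $\lambda_1\le1/\delta$ and $\operatorname{tr}\Sigma\le n/\delta$.
2. $\lambda_j-\lambda_{j+1}\ge\delta$ for $j\le r$.

### 3.1 Phase Transition

**Theorem 3.3 (Recovery Above the Threshold).** Suppose Assumptions 3.1 and 3.2 hold and $n_*\le(\pi-\delta)n$. There are a constant $\eta>0$ and a randomized polynomial-time algorithm, both depending only on $(r,k,\pi,\delta)$, with the following property. For each $j\le r$ it returns numbers $\hat\lambda_j,\hat q_j$ and a unit vector $\hat v_j$ such that
$$\hat\lambda_j-\lambda_j\xrightarrow{P}0,\qquad \langle\hat v_j,v_j\rangle^2\ge\eta\ \text{ whp},\qquad \hat q_j-\langle\hat v_j,v_j\rangle^2\xrightarrow{P}0 .$$

**Theorem 3.4 (Impossibility Below the Threshold).** Let $d/n\to c\in(0,\infty)$. Take any spectra satisfying Assumption 3.2, $\lambda_d\ge\delta$ and $n_*\ge(\pi+\delta)n$. There is a random pair $(\Sigma,A)$, in which $\Sigma$ has this spectrum and $A$ satisfies Assumption 3.1, such that every unit-vector estimator satisfies $\mathbb E\langle\hat v,v_r\rangle^2\to0$. This holds even if the estimator knows the spectrum.

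**Remark 3.5.** If $A$ has at most $k$ distinct columns, we may take $\pi=1$. Every finite homoscedastic Gaussian mixture therefore admits recovery down to the clean threshold $n=n_*$. If a fraction $\varepsilon<1$ of the samples is shifted arbitrarily, the threshold is $(1-\varepsilon)n=n_*$. For $\Sigma=I+\sum_{j\le r}\ell_jv_jv_j^\top$ and $d/n\to c$, the recovery condition reads $\ell_r>\sqrt{c/\pi}$.

### 3.2 Consistency and Bilinear Forms

**Theorem 3.6 (Consistent Eigenvectors).** Under Assumptions 3.1(1) and 3.2, there are constants $C,\rho_0>0$ such that the following holds for each fixed $\rho\in(0,\rho_0]$. If $\operatorname{tr}\Sigma\le\rho n$, a polynomial-time algorithm achieves, whp,
$$1-\langle\hat v_j,v_j\rangle^2\le\frac C{\log(1/\rho)},\qquad j\le r.$$

Letting $\rho$ decrease slowly gives consistency under any bound $\operatorname{tr}\Sigma=o(n)$.

**Theorem 3.7 (Bilinear Forms).** Suppose only Assumptions 3.1(1) and 3.2(1). Fix a continuous $\varphi:[0,1/\delta]\to\mathbb R$ and $\beta>0$. Given deterministic unit vectors $u,w$, a polynomial-time algorithm estimates $w^\top\varphi(\Sigma)u$ within $\beta$ whp.

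For example, if $\Sigma\succeq\delta I$, any given entry of $\Sigma^{-1}$ can be estimated, even when $d>n$.

### 3.3 Guarantees for the Filter and the Product

**Proposition 3.8 (Filter).** Fix $L\ge1$, $\zeta\in(0,1/4)$ and $\epsilon>0$. Let $Y=n^{-1/2}(BZ+A)+N$ have at most $n$ columns, where:

- $B$ is deterministic, $\|B\|\le L$ and $\|B\|_F^2\le Ln$;
- $A$ is deterministic and vanishes on a set $I$ of at least $n/L$ columns;
- $N$ may depend on $Z$, and whp $\|N\|_F\le L$ and $\max_i\sqrt n\|Ne_i\|\le\log n$.

Let $s\ge\zeta$ have at most $L$ steps, and suppose $\mathbb E\|BZ_T\|\le(1-4\zeta)s(|T|/n)\sqrt n$ for all $T$. Then, for some $\Phi_0=\Phi_0(L,\zeta,\epsilon)$, the output of Algorithm 1 lies whp in a deterministic family $\mathcal T$ with $|\mathcal T|\le e^{\epsilon n}$. Every $T\in\mathcal T$ satisfies
$$|I\setminus T|\le\epsilon n,\qquad \max_{i\in T}\|a_i\|\le n^{2/5}.\tag{4}$$

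Consequently, a statement that fails with probability at most $e^{-2\epsilon n}$ for each fixed $T\in\mathcal T$ holds whp for the filtered sample.

**Proposition 3.9 (Product).** Fix $p,\rho>0$ and $L,\Omega\ge1$. In (1), suppose that at least $pn$ shifts vanish, $\|\Sigma\|\le L$ and $\operatorname{tr}\Sigma\le\rho n$. With suitable filter parameters, Algorithm 2 satisfies, for all deterministic unit vectors $u,w$, whp,
$$|w^\top(y-\Sigma u)|\le\frac{C(1+\sqrt\rho)}\Omega,\qquad \|y-\Sigma u\|\le\frac{C(1+\sqrt\rho)}{\Omega}+Ce^{L\Omega^2}\sqrt\rho .$$
Here $C$ depends only on $p$ and $L$.

## 4 Conclusion

Additive contamination can hide parts of a covariance matrix from efficient algorithms, but it cannot hide the supercritical leading components. Shifts of bounded rank do not raise their recovery threshold. Arbitrary shifts raise it, in the worst case, exactly as much as deleting the shifted samples.

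We do not determine the best overlap $\eta$ or claim that the rate in Theorem 3.6 is optimal. The converse concerns eigenvectors only. The constants are large, and no experiments are reported. Non-Gaussian inliers, and components whose covariance does not dominate $\Sigma$, remain open.

## A Proof of Proposition 3.8

Except in the proof of Theorem 3.4, we condition on $A$ throughout the appendices. The standard facts (T1)–(T5) are stated in Appendix E.

We may assume $\epsilon\le1/(2L)$. Let $h^0(T)$ be the scores computed from $Y^0=Y-N$, and put $\bar h(T)=\mathbb Eh^0(T)$.

**Step 1: the scores concentrate for all subsets at once.** By (T2), the map $Z\mapsto h^0(T)$ is $L/\sqrt n$-Lipschitz into $\ell_2$. By (T1), each coordinate has variance at most $L^2/n$, so $\mathbb E\|h^0(T)-\bar h(T)\|\le L$. This norm therefore exceeds $3L$ with probability at most $e^{-2n}$. A union bound over the at most $2^n$ subsets, together with $\|N\|_F\le L$, gives whp
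$$\|h(T)-\bar h(T)\|\le4L\qquad\text{for every }T.\tag{5}$$

**Step 2: unshifted columns have low scores.** Fix $T$ satisfying (4). We claim that, for large $n$ uniformly in $T$,
$$\bar h_i(T)\le\frac{(1-\zeta)\|\bar h(T)\|+C}{\sqrt{|T|}},\qquad i\in I\cap T.\tag{6}$$

Write $s=s(|T|/n)$ and $p=|I\cap T|/|T|\ge1/(2L)$. Let $P_I$ be the coordinate projection onto $I\cap T$. Since $\|A_T\|_F^2\le n^{9/5}$, truncating the singular value decomposition gives $A_T=A_1+A_2$ with $\operatorname{rank}A_1\le n^{9/10}$ and $\|A_2\|^2\le n^{9/10}$. The row space $\mathcal R$ of $A_1$ is orthogonal to the range of $P_I$.

Put $Y_1=(BZ_T+A_1)/\sqrt n$ and $s_1=(1-\zeta)s$. Let $\mathcal V$ be the right singular space of $Y_T^0$ above $s$, and $\mathcal V_1$ that of $Y_1$ above $s_1$. By (T3), $\|P_{\mathcal V_1}^\perp P_{\mathcal V}\|=o(1)$.

We have $\|Y_1P_{\mathcal R}^\perp\|\le(1-4\zeta)s+o_P(1)$ and $s_1^2P_{\mathcal V_1}\preceq Y_1^\top Y_1$. Hence, whp,
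$$\dim\mathcal V_1\le\dim\mathcal R,\qquad \|P_{\mathcal R}^\perp P_{\mathcal V_1}\|\le1-2\zeta .$$
The law of $Y_1$ is invariant under right rotations that fix $\mathcal R$ pointwise. So, given its dimension, $\mathcal U=P_{\mathcal R}^\perp\mathcal V_1$ is uniformly distributed in $\mathcal R^\perp$. Represent it as the span of $o(n)$ Gaussian vectors. Their Gram matrix is $|T|(\mathrm{Id}+o_P(1))$ in operator norm, and after applying $P_I$ it is $p|T|(\mathrm{Id}+o_P(1))$. Thus $\|P_IP_{\mathcal U}\|\le\sqrt p+o_P(1)$.

Since $P_I=P_IP_{\mathcal R}^\perp$, these bounds give $\|P_IP_{\mathcal V}\|\le(1-\zeta)\sqrt p$ whp. As $D_s(Y_T^0)=D_s(Y_T^0)P_{\mathcal V}$, it follows that $\|P_Ih^0\|\le(1-\zeta)\sqrt p\,\|h^0\|$ whp. This event intersects the event $\|h^0-\bar h\|\le3L$, so
$$\|P_I\bar h\|\le(1-\zeta)\sqrt p\,\|\bar h\|+6L .$$
By exchangeability, $\bar h$ is constant on $I\cap T$. This proves (6).

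**Step 3: the first cut.** Put $\bar g_i=(\|B\|_F^2+\|a_i\|^2)^{1/2}$. By (T1) and the bound on $N$, whp $|g_i-\bar g_i|\le2\log n$ for all $i$. Then $|\min g-\|B\|_F|\le2\log n$, so all of $I$ is kept. Each kept index has $\bar g_i\le\|B\|_F+3n^{1/4}$, and hence $\|a_i\|^2\le Cn^{3/4}\le n^{4/5}$.

By (2), the kept set differs from a sublevel set of $\bar g$ in $d_0=O(n^{7/8})$ places. From this point on, $\Phi\le\|Y_T\|_F^2=O(n)$.

**Step 4: the later cuts.** Work on the events of Steps 1 and 3. Let $\Phi_t>\Phi_0$ be the value of $\Phi$ at the $t$-th later cut.

The number $\|D_s(Y_T)\|_F$ is the Frobenius distance from $Y_T$ to the operator-norm ball of radius $s$. Deleting columns of a matrix in this ball leaves it in the ball. So the kept set $T'$ satisfies, at the same level $s$,
$$\|D_s(Y_{T'})\|_F^2\le\sum_{i\in T'}h_i(T)^2\le(1-\zeta/4)^2\Phi_t .$$
Since $|T|$ decreases, the level changes at most $L$ times. There are therefore $O(\log n)$ cuts, and $\sum_t\Phi_t^{-1/6}\le C\Phi_0^{-1/6}$.

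By (2) and (5), the $t$-th kept set differs from $\{i\in T:\bar h_i(T)\le\tau\}$ in $d_t\le Cn\Phi_t^{-1/3}$ places. For large $\Phi_0$ and $n$ we obtain
$$\sum_{t\ge0}d_t/n\le\sum_{t\ge0}\sqrt{d_t/n}\le\epsilon/3.\tag{7}$$
Suppose the current set satisfies (4). If $\Phi_0$ is large, (5) and (6) give $\bar h_i(T)\le(1-\zeta/2)\sqrt{\Phi_t/|T|}\le\tau$ on $I\cap T$. So this cut removes at most $d_t$ members of $I$. By (7) and induction, (4) holds throughout.

**Step 5: counting.** Given the current set, the next one is specified by one of at most $n+1$ sublevel sets of a deterministic vector, the number $d_t$, and $d_t$ exceptional indices. Let $\mathcal T$ consist of the sets satisfying (4) that can be reached by $O(\log n)$ such moves obeying (7). Since $\binom nj\le e^{2\sqrt{nj}}$,
$$|\mathcal T|\le(n+1)^{O(\log n)}e^{2\epsilon n/3}\le e^{\epsilon n}.\qquad\square$$

## B Proof of Proposition 3.9 and Theorem 3.7

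**Proof of Proposition 3.9.** Put $R=1+\sqrt\rho$, $s=2(\sqrt L+\sqrt\rho)$ and $M=5e^{L\Omega^2}$. The inequality $e^x-1\le xe^x$ gives $|f-F|\le e^{L\Omega^2}$, so $|f|\le M$. Also $|f'|\le M$.

Condition on the set $S_0$. Apply Proposition 3.8 with $B=\Sigma^{1/2}$, $N=0$, $\zeta=1/8$, and a small $\epsilon$ to be chosen. Its hypothesis on $s$ holds by (T1). Write $Q=P_U^\perp$. The stopping rule gives $\dim U\le\Phi_0$, so the estimates in step 4 of Algorithm 2 are consistent.

*The shifts are bounded off $U$.* Since $\|Q\widetilde X_{T_1}\|\le(s+1)\sqrt n$, we have $\|QA_{T_1}\|\le CR\sqrt n$ whp. Given the output $T$, its division into $T_1$ and $T_2$ is made by independent fair signs $\chi_i$. Put $b_i=(A_TA_T^\top+n\,\mathrm{Id})^{-1/2}a_i$. By (4),
$$\Big\|\sum_{i\in T}(b_ib_i^\top)^2\Big\|\le\max_i\|b_i\|^2\le n^{-1/5}.$$
Applying (T4) on the span of the $b_i$ gives $\|\sum\chi_ib_ib_i^\top\|\le1/3$ whp. Rearranging, $A_{T_2}A_{T_2}^\top\preceq2A_{T_1}A_{T_1}^\top+\frac n2\mathrm{Id}$. Thus, for small $\epsilon$, whp
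$$\|QA_{T_2}\|\le CR\sqrt n,\qquad T_2\text{ contains at least }pn/4\text{ zero shifts}.\tag{8}$$

*Fluctuations.* Now condition instead on all three groups and on the columns in $S_1$. Each fixed $T\in\mathcal T$ determines a projection $Q$. Consider those $T$ for which (8) holds. By (3),
$$\frac1n\sum_{i\in T_2}Q\tilde x_if(u^\top\tilde x_i)=D\,Q\Sigma u+b+\xi,\qquad D=\frac1n\sum_{i\in T_2}F'(u^\top a_i)\in[p/4,1].$$
Here $\xi$ is centered, and $b=\frac1n\sum_{T_2}F(u^\top a_i)Qa_i$ has norm at most $CR/\Omega$.

For every vector $z$, the variable $z^\top Q\tilde x_if(u^\top\tilde x_i)$ has sub-Gaussian norm at most $CM(|z^\top Qa_i|+\|\Sigma^{1/2}Qz\|)$. Hence $\mathbb Ee^{z^\top\xi}\le e^{z^\top\Gamma z/2}$, where
$$\Gamma=CM^2n^{-2}\,Q(A_{T_2}A_{T_2}^\top+n\Sigma)Q .$$
By (4) and (8), $\|\Gamma\|\le CM^2R^2/n$ and $\operatorname{tr}\Gamma\le CM^2(\rho+n^{-1/5})$.

Put $\hat D=\frac1n\sum_{T_2}f'(u^\top\tilde x_i)$. By the sub-Gaussian tail bound, (T5) and Hoeffding's inequality, outside probability $5e^{-2\epsilon n}$,
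$$|w^\top\xi|\le CMR\sqrt\epsilon,\qquad\|\xi\|\le CM(\sqrt\rho+R\sqrt\epsilon),\qquad|\hat D-D|\le CM\sqrt\epsilon .$$
A union bound over $\mathcal T$ transfers these inequalities to the actual output.

Choose $\epsilon$ so that $CM\sqrt\epsilon\le p/(8\Omega)$. The differences $\hat f-f$ and $\hat f'-f'$ tend uniformly to zero in probability, and $\|Q\widetilde X_{T_2}\|\le CR\sqrt n$ whp. Therefore
$$y-\Sigma u=\frac{(D-\hat D)Q\Sigma u+b+\xi}{\hat D}+o_P(1),$$
with $\hat D\ge p/8$. Both claims follow. $\square$

**Proof of Theorem 3.7.** By Weierstrass approximation, it suffices to estimate $w^\top\Sigma^ju$ for $j\le J$, where $J$ is fixed, to arbitrary accuracy $\beta'$.

Pair the columns at random and take their differences divided by $\sqrt2$. The new columns follow (1) with the same $\Sigma$. Divide them at random into $J$ equal blocks. Whp, at least a fraction $\delta^2/2$ of the shifts in each block vanish. Condition on the pairing and the division.

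Put $y_0=u$. Obtain $y_{i+1}$ by running Algorithm 2 on $y_i/\|y_i\|$ with a fresh block, and multiplying the result by $\|y_i\|$. If $y_i=0$, put $y_{i+1}=0$.

Suppose inductively that $\|y_i\|\le K_i$ whp for a constant $K_i$. By Proposition 3.9, a sufficiently large constant frequency ensures, for each deterministic $z$, that whp
$$|z^\top(y_{i+1}-\Sigma y_i)|\le\beta'\delta^J\|z\|/J .$$
The same proposition gives $\|y_{i+1}\|\le K_{i+1}$ whp for another constant. Finally,
$$w^\top(y_j-\Sigma^ju)=\sum_{i<j}(\Sigma^{j-1-i}w)^\top(y_{i+1}-\Sigma y_i),$$
which is at most $\beta'$ in absolute value whp. $\square$

## C Proof of Theorem 3.3

Put $\theta=\delta/10$ and $x_0=\pi-\delta/2$. Assign each column independently to the pilot, test or main block, with probabilities $\theta$, $\theta$ and $1-2\theta$. Let $I$ index the columns in Assumption 3.1(2).

### C.1 Absorbing the shifts of bounded rank

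**Lemma C.1.** There are constants $K,R$ such that the pilot block yields, in polynomial time, a subspace $\mathcal E$ of dimension at most $K$ with $|\{i\in I:\|P_{\mathcal E}^\perp a_i\|>R\}|\le\theta n$ whp.

*Proof.* Whp $\|\Sigma^{1/2}Z\|\le C_0\sqrt n$, where $C_0=3\delta^{-1/2}$. Put $Y=\widetilde X/\sqrt n$ and $K=\lceil5(k+1)/\theta^2\rceil$. Start with $T$ equal to the pilot block. While $\sigma_K(Y_T)>C_0\sqrt K$, let $V$ hold the top $K$ right singular vectors of $Y_T$. Delete one index, choosing $i$ with probability $\|V^\top e_i\|^2/K$.

Write $V=Y_T^\top U\operatorname{diag}(\sigma_j^{-1})$, where $U$ holds the left singular vectors. The rows of $V$ indexed by $I$ form a matrix of norm at most one. This matrix is within $K^{-1/2}$ in operator norm of a matrix of rank at most $k$. Its squared Frobenius norm is therefore at most $k+1$. Each deletion thus hits $I$ with probability at most $(k+1)/K$, and whp at most $\theta^2n/4$ members of $I$ are deleted.

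At termination let $\mathcal E$ be the top $K$ left singular space. Then $\|P_{\mathcal E}^\perp A_{T\cap I}\|_F^2\le4kKC_0^2n$. For large $R$, at most $\theta^2n/4$ of these columns have norm above $R$. So the set in the statement has at most $\theta^2n/2$ members in the pilot block.

As $\mathcal E$ varies, that set is defined by a quadratic inequality in $k$ variables. By Sauer's lemma it takes only polynomially many values. By Hoeffding's inequality, whp every such set $S$ has $\theta|S|+o(n)$ pilot members. The lemma follows. $\square$

### C.2 Shifts of small rank cannot hide a leading spike

Let $\Sigma_0=\sum_{i>r}\lambda_iv_iv_i^\top$. For $\alpha>\lambda_{r+1}$ define
$$\psi_x(\alpha)=\alpha\Big(x+\frac1n\sum_{i>r}\frac{\lambda_i}{\alpha-\lambda_i}\Big),\qquad\text{so that}\qquad\psi_x'(\alpha)=x-\frac1n\sum_{i>r}\frac{\lambda_i^2}{(\alpha-\lambda_i)^2}.$$
For $x\ge x_0$ we have $\psi_x'(\lambda_r)\ge\delta/2$. The second derivative is nonnegative and bounded on $[\lambda_r-\delta/2,\infty)$. So there is a constant $\kappa\in(0,\delta/2)$ with $\psi_x'\ge\delta/4$ on $[\lambda_r-\kappa,\infty)$.

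The functions $\sqrt{\psi_x(\lambda_r-\kappa)}$ and $\sqrt{\psi_x(\lambda_r)}$ are therefore separated by a constant. On $[x_0,1]$ they are uniformly Lipschitz in $x$, bounded, and bounded away from zero. Hence there are a constant $\zeta\in(0,1/4)$ and a finite list of step functions $s\ge\zeta$, depending only on the fixed parameters, one of which satisfies
$$\sqrt{\psi_x(\lambda_r-\kappa)}\le(1-4\zeta)s(x)\quad(0\le x\le1),\qquad s(x)+3\zeta\le\sqrt{\psi_x(\lambda_r)}\quad(x_0\le x\le1).\tag{9}$$

Let $W_s(T)$ be the left singular space of $\widetilde X_T/\sqrt n$ above $s(|T|/n)+\zeta$. Call a matrix *thin* if it is the sum of a matrix of rank at most $2n^{9/10}$ and a matrix of squared operator norm at most $n^{9/10}$.

**Lemma C.2.** Let $s$ satisfy (9). There are constants $\eta_0,\eta_1>0$ such that, for large $n$, every $j\le r$, and every fixed $T$ with $|T|\ge x_0n$ and $A_T$ thin,
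$$\mathbb P\big(\|P_{W_s(T)}v_j\|^2<\eta_0\big)\le e^{-\eta_1n}.$$

*Proof.* Write $Y=\widetilde X_T/\sqrt n$, $v=v_j$ and $s=s(|T|/n)$. Let $\varphi$ be $0$ below $s+\zeta$, $1$ above $s+2\zeta$, and linear in between. Then $\|P_{W_s(T)}v\|^2\ge v^\top\varphi(\sqrt{YY^\top})v$. By (T1) and (T2), it suffices to bound the expectation of the right side away from zero.

Suppose instead that this expectation tends to zero along a sequence of instances. Pass to a subsequence on which $s$ converges, $\lambda_j\to\alpha$, and Lemma E.2 applies, with limits $m,\omega,\psi$. Put $\Lambda=(\lim s+2\zeta)^2$. By (9), $\Lambda<\psi(\alpha)$, and $\psi$ increases on $[\alpha,\infty)$. By (9) and Lemma E.1, the measure underlying $m$ is supported in $[0,\Lambda]$.

Along a further subsequence, the expected spectral measure of $YY^\top$ at $v$ converges to a probability measure $\mu$ on $[0,\Lambda]$. By (T1) and (T2), for $\operatorname{Im}z>0$,
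$$G_n(z):=z\,v^\top(z-YY^\top)^{-1}v\xrightarrow{P}G(z):=\int\frac z{z-t}\,d\mu(t).$$

Put $y=Y^\top v$ and $M=Y^\top Y-yy^\top$. The Sherman–Morrison formula gives
$$G_n(z)=\frac1{1-H_n(z)},\qquad H_n(z)=y^\top(z-M)^{-1}y.\tag{10}$$
Here $y=(\sqrt{\lambda_j}\,g+b)/\sqrt n$, where $b=A_T^\top v$ and $g=Z_T^\top v$. Since $v$ is an eigenvector of $\Sigma$, the standard Gaussian vector $g$ is independent of $M$.

The matrix $P_v^\perp Y$ differs from $\Sigma_0^{1/2}Z_T/\sqrt n$ by a matrix of rank $o(n)$ plus a matrix of norm $o(1)$. So $\frac1n\operatorname{tr}(z-M)^{-1}\to m(z)$ in probability. With $q_n=\|(z-M)^{-1}b\|^2/n$, expanding $H_n$ gives
$$\operatorname{Im}\big(H_n(z)-\alpha m(z)\big)=-q_n\operatorname{Im}z+O_P\big(\sqrt{q_n/n}\big)+o_P(1)\le o_P(1).$$
The last inequality holds whatever the size of $q_n$.

Thus $\Delta=1-1/G-\alpha m$ has nonpositive imaginary part in the upper half-plane. It is analytic near $(\Lambda,\infty)$ and real on that interval, so it is nonincreasing there. It tends to zero at infinity, so $\Delta\ge0$ on $(\Lambda,\infty)$.

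Since $G>0$ and $m>0$ on this interval, we get $\omega=1/m>\alpha$ there. The identity $\psi(\omega(z))=z$ therefore continues analytically from large $z$ to all $z>\Lambda$. It follows that $z>\psi(\alpha)$ for every $z>\Lambda$. This contradicts $\Lambda<\psi(\alpha)$. $\square$

### C.3 The candidate subspace

Condition on the three index sets and on $\mathcal E$. Let $I'$ consist of the main-block members of $I$ with $\|P_{\mathcal E}^\perp a_i\|\le R$. Whp $|I'|\ge(\pi-4\theta)n$.

On the main block, write $P_{\mathcal E}^\perp\widetilde X/\sqrt n=n^{-1/2}(BZ+A^0)+N$. Here $B=P_{\mathcal E}^\perp\Sigma_0^{1/2}$, and $A^0$ is $P_{\mathcal E}^\perp A$ with the columns in $I'$ set to zero. The remainder $\sqrt nN$ is the sum of $P_{\mathcal E}^\perp(\Sigma^{1/2}-\Sigma_0^{1/2})Z$, which involves $r$ Gaussian rows, and a matrix whose columns have norm at most $R$. So $N$ satisfies the hypotheses of Proposition 3.8 for a constant $L$. By Lemma E.1, so does the step function in (9).

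Apply that proposition with $\epsilon=\min(\theta,\eta_1/2)$. By (4), every $T\in\mathcal T$ has $|T|\ge x_0n$ and $\|P_{\mathcal E}^\perp A_T\|_F^2\le n^{9/5}$. In particular $A_T$ is thin. Lemma C.2 and a union bound over $\mathcal T$ show that the output $T_s$ satisfies $\|P_{W_s(T_s)}v_j\|^2\ge\eta_0$ whp.

For every step function in the list, the stopping rule gives $\dim W_s(T_s)\le K+\Phi_0/\zeta^2$. Hence $W=\sum_sW_s(T_s)$ has bounded dimension, and whp
$$\|P_Wv_j\|^2\ge\eta_0,\qquad j\le r.\tag{11}$$

### C.4 Identifying the spikes

Identify $W$ with the matrix of an orthonormal basis. Fix $0<\beta<\min(\delta,\eta_0)/10$. For $t$ in the grid $\beta\mathbb Z\cap[0,2/\delta]$, take two continuous functions with values in $[0,1]$:

- $\varphi_t$ equals $1$ within distance $\beta$ of $t$, and $0$ at distance at least $2\beta$;
- $\varphi_t^+$ equals $1$ within distance $2\beta$ of $t$, and $0$ at distance at least $4\beta$.

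The test block is independent of $W$. Whp it satisfies the hypotheses of Theorem 3.7 with a smaller $\delta$. So we can compute symmetric estimates $\hat M_t$ of $W^\top\varphi_t(\Sigma)W$ and $\hat M_t^+$ of $W^\top\varphi_t^+(\Sigma)W$, all within $\beta$ in operator norm whp.

Mark $t$ if $\|\hat M_t\|\ge\eta_0/2$. Every marked point is within $2\beta$ of the spectrum of $\Sigma$. By (11), every grid point within $\beta$ of one of $\lambda_1,\dots,\lambda_r$ is marked. Let $\hat\lambda_1$ be the largest marked point, and let $\hat\lambda_j$ be the largest marked point not exceeding $\hat\lambda_{j-1}-\delta/2$. The gaps are at least $\delta>10\beta$, so induction gives $|\hat\lambda_j-\lambda_j|\le2\beta$.

It follows that $\varphi^+_{\hat\lambda_j}(\Sigma)=v_jv_j^\top$. Let $(\hat q_j,\hat w_j)$ be the top eigenpair of $\hat M^+_{\hat\lambda_j}$, and put $\hat v_j=W\hat w_j$. Then
$$|\hat q_j-\langle\hat v_j,v_j\rangle^2|\le\beta,\qquad\langle\hat v_j,v_j\rangle^2\ge\|P_Wv_j\|^2-2\beta\ge\eta_0/2 .$$

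For each fixed $\beta$, the failure probability tends to zero uniformly. The running time is $C_\beta$ times a fixed polynomial. Letting $\beta=\beta_n\to0$ slowly enough proves the theorem with $\eta=\eta_0/2$. $\square$

## D Proof of Theorems 3.4 and 3.6

**Proof of Theorem 3.4.** Give $\Sigma$ Haar-distributed eigenvectors. Set $\lceil\pi n\rceil$ shifts to zero, and draw the others independently from $\mathcal N(0,\lambda_1\mathrm{Id}-\Sigma)$. The shifted samples are then $\mathcal N(0,\lambda_1\mathrm{Id})$ and carry no information.

Extra data can only help. So suppose the estimator sees $n'=\lceil xn\rceil$ clean samples, where $x\in(\pi,\pi+\delta)$ and $x\ne c$. Let $Y$ be this data matrix divided by $\sqrt n$. Then $S=YY^\top$ is sufficient.

The best expected overlap is $\mathbb E\|M(S)\|$, where $M(S)=\mathbb E[v_rv_r^\top\mid S]$. Bayes' formula gives $M(OSO^\top)=OM(S)O^\top$ for every orthogonal $O$. Hence $M(S)$ acts as a scalar on each eigenspace of $S$. If $x<c$, the scalar on the kernel is at most $1/(d-n')\to0$. If $x>c$, there is no kernel for large $n$.

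The nonzero eigenvalues of $S$ are almost surely simple. Since $x\neq c$ and $\delta\le\lambda_i\le1/\delta$, they lie whp in a fixed compact subset of $(0,\infty)$. It therefore suffices to show that every limit $\mu$ of the spectral measure of $S$ at $v_r$ has no atom in $(0,\infty)$. The largest squared overlap of $v_r$ with the corresponding eigenvectors then tends to zero in probability, and hence in mean.

Pass to a subsequence as in Lemma E.2, with $\lambda_r\to\alpha$. Formula (10) with $b=0$ gives
$$\int\frac z{z-t}\,d\mu(t)=\frac1{1-\alpha m(z)} .$$
An atom at $t_0>0$ would force $\omega(z)\to\alpha$ as $z\to t_0$ vertically. Taking imaginary parts in $\psi(\omega(z))=z$ gives
$$x-\int\frac{t\,d\nu(t)}{|\omega(z)-t|^2}=\frac{\operatorname{Im}z}{\operatorname{Im}\omega(z)}>0 .$$
In the limit, $x\ge\lim n_*/n\ge\pi+\delta$, a contradiction. $\square$

**Proof of Theorem 3.6.** We have $n_*\le\delta^{-3}\rho n$. So for small $\rho_0$, Theorem 3.3 applies whp to a random half of the data, with constants independent of $\rho$. It gives $|\hat\lambda_j-\lambda_j|\le\delta/4$ and a unit vector whose angle $\vartheta$ to $\pm v_j$ has $\cos^2\vartheta\ge\eta$. We may assume $\eta\le1/2$.

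Let $p(t)=1-\delta^2(t-\hat\lambda_j)^2/4$. Then $p(\Sigma)\succeq0$. Its eigenvalue at $v_j$ is at least $p_1=1-\delta^4/64$, and its other eigenvalues are at most $p_2=1-9\delta^4/64$.

Put $\Omega^2=\frac\delta4\log(1/\rho)$. Pair the other half of the data as in the proof of Theorem 3.7, and divide the differences into $O(\log\Omega)$ blocks. Each block has trace ratio at most $C\Omega\rho$. Whp, the fraction of zero shifts in each block is bounded below independently of $\rho$. By Proposition 3.9, two blocks suffice to multiply a unit vector by $p(\Sigma)$ with error
$$e\le C/\Omega+C\rho^{-1/4}\sqrt{\Omega\rho}\le C'/\Omega .$$

Multiply and normalize repeatedly. If $\cos^2\vartheta\ge\eta$ and $\rho_0$ is small, the next angle satisfies
$$\tan\vartheta'\le\frac{p_2\sin\vartheta+e}{p_1\cos\vartheta-e}\le(1-c_1)\tan\vartheta+Ce$$
for a constant $c_1>0$. For small $e$ this preserves $\cos^2\vartheta\ge\eta$. After $O(\log\Omega)$ steps, $\tan\vartheta\le C/\Omega$. $\square$

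## E Mathematical Tools

We use the following standard facts.

- **(T1)** An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$. It exceeds its mean by $t$ with probability at most $e^{-t^2/(2\ell^2)}$. If $Z$ has at most $n$ columns, then $\mathbb E\|BZ\|\le\|B\|\sqrt n+\|B\|_F$.
- **(T2)** In Frobenius norm, $D_s$ is $1$-Lipschitz, being the identity minus the projection onto a convex set. For $\ell$-Lipschitz $\varphi$, the map $Y\mapsto\varphi(\sqrt{YY^\top})$ is $\sqrt2\,\ell$-Lipschitz.
- **(T3)** (Wedin, 1972.) Let $\mathcal V$ be the right singular space of $Y$ above $s$, and $\mathcal V_1$ that of $Y_1$ above $s_1\in(0,s)$. Then $\|P_{\mathcal V_1}^\perp P_{\mathcal V}\|\le\|Y-Y_1\|/(s-s_1)$.
- **(T4)** (Tropp, 2012.) For symmetric $n\times n$ matrices $M_i$ and independent fair signs $\chi_i$, we have $\mathbb P(\|\sum\chi_iM_i\|\ge t)\le2n\exp(-t^2/(2\|\sum M_i^2\|))$.
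- **(T5)** (Hsu et al., 2012.) If $\mathbb Ee^{z^\top\xi}\le e^{z^\top\Gamma z/2}$ for all $z$, then $\mathbb P(\|\xi\|>\sqrt{\operatorname{tr}\Gamma}+\sqrt{2t\|\Gamma\|})\le e^{-t}$.

**Lemma E.1 (Bulk Edge).** If $Z$ has $xn$ columns and $\alpha>\lambda_{r+1}$, then $\mathbb E\|\Sigma_0^{1/2}Z\|\le\sqrt{n\psi_x(\alpha)}$.

*Proof.* We use the comparison of Gordon (1985). For unit vectors $u,w$, put $a=\Sigma_0^{1/2}u$. With independent standard Gaussian $g_0,g,h$, consider the processes
$$a^\top Zw+\|a\|g_0\qquad\text{and}\qquad a^\top g+\|a\|h^\top w.$$
Their variances agree. The first covariance exceeds the second by $(\|a\|\|a'\|-a^\top a')(1-w^\top w')\ge0$. The inequalities of Slepian and Jensen give $\mathbb E\|\Sigma_0^{1/2}Z\|\le\mathbb E\max_u(\|a\|\|h\|+a^\top g)$.

Since $\|a\|^2+u^\top(\alpha-\Sigma_0)u=\alpha$, Cauchy–Schwarz bounds the maximum by
$$\sqrt\alpha\,\big(\|h\|^2+g^\top\Sigma_0(\alpha-\Sigma_0)^{-1}g\big)^{1/2}.$$
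Jensen's inequality finishes the proof. $\square$

The next lemma is the Marčenko–Pastur equation (Silverstein, 1995), in a form that needs only a trace bound.

**Lemma E.2 (Bulk Limit).** Let Assumption 3.2 hold. Let $Z$ have $x_nn$ columns, with $x_n$ bounded away from $0$ and $\infty$, and put $M=Z^\top\Sigma_0Z/n$. Along a subsequence, $x_n\to x$, $\frac1n\sum_{i>r}\lambda_i\delta_{\lambda_i}\to\nu$ weakly, and
$$\tfrac1n\operatorname{tr}(z-M)^{-1}\xrightarrow{P}m(z),\qquad z\notin[0,\infty).$$
Here $m$ is the Cauchy transform of a compactly supported measure of mass $x$. With
$$\omega=1/m,\qquad\psi(\alpha)=\alpha\Big(x+\int\frac{d\nu(t)}{\alpha-t}\Big),$$
we have $\psi(\omega(z))=z$ for large $|z|$ and throughout the upper half-plane.

*Proof.* The limits exist by compactness, (T1) and (T2). Write $M=\frac1n\sum_{i>r}\lambda_ig_ig_i^\top$ with independent standard Gaussian $g_i$, and let $M_i$ omit the $i$-th term. For $z<0$, put $q_i=\frac1ng_i^\top(z-M_i)^{-1}g_i\le0$. Sherman–Morrison gives
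$$\frac zn\operatorname{tr}(z-M)^{-1}-x_n=\frac1n\sum_{i>r}\frac{\lambda_iq_i}{1-\lambda_iq_i}.$$
By Gaussian quadratic-form concentration and rank-one interlacing, $\mathbb E|q_i-m(z)|\to0$ uniformly in $i$. The $i$-th summand is $\lambda_i$-Lipschitz on $q_i\le0$, and $\sum\lambda_i=O(n)$. Hence
$$zm=x+\int\frac{m}{1-tm}\,d\nu(t),$$
which is the identity for $z<0$. It extends analytically, because $\omega(z)\sim z/x$ at infinity and $\omega$ preserves the upper half-plane. $\square$

**Lemma E.3 (Variance in a Given Direction).** Let $y_1,\dots,y_n$ be independent, with $y_i\sim\mathcal N(b_i,\sigma^2)$ and $\sigma^2\le L$. Suppose at least $pn$ of the $b_i$ vanish. With $J=\lceil2/p\rceil$ and $t=(\log n)^{1/4}$,
$$\hat\sigma^2=\min_{1\le j\le J}\frac{-2}{j^2t^2}\log\Big|\frac1n\sum_ie^{\mathrm ijty_i}\Big|$$
satisfies $\hat\sigma^2-\sigma^2\to0$ in probability, uniformly. Consequently, if a fixed fraction of the shifts in (1) vanish and $\|\Sigma\|\le L$, polarization gives a consistent estimate of the compression of $\Sigma$ to any given subspace of bounded dimension.

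*Proof.* Put $\phi_j=\frac1n\sum_ie^{\mathrm ijtb_i}$. The empirical average has standard deviation at most $n^{-1/2}$, and $e^{J^2t^2L/2}=n^{o(1)}$. So the $j$-th term of the minimum is
$$\sigma^2-\frac2{j^2t^2}\log|\phi_j+o_P(1)|.$$
Every $|\phi_j|$ is at most one. The Fejér kernel is nonnegative and equals $J$ at zero, so $\sum_{|j|<J}(1-|j|/J)\phi_j\ge pJ$. Hence some $1\le j<J$ has $|\phi_j|\ge p-1/J\ge p/2$. Since $t\to\infty$, the claim follows. $\square$
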